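# Mode-dependent minimax laws for factorial moments of Gaussian light

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number $m$ of modes affects estimation of the $n$th factorial moment of the total photon number. The state is centered Gaussian with unknown covariance and total occupation at least $a$, and the loss is squared relative error. For $n\ge2$, the collective minimax risk from $N$ copies has order $\min\{1,n^2(1+\min(m,n)/a)^2/N\}$, with universal constants. As $n\to\infty$ it is asymptotic to $1-\exp(-2\Lambda^2/N)$, uniformly in $N,m,a$, where
$$\Lambda=\frac{(\sqrt{(m+2a)(m+n)}-m)^2}{2a}\quad(a\le n/2),\qquad \Lambda=n\quad(a\ge n/2).$$
The constant comes from Bose condensation in the moment expansion. When the mode number is unrestricted, separable measurements are much more costly. At fixed degree and vanishing floor they are consistent exactly when $Na^n\to\infty$, against $Na^2\to\infty$ collectively. At fixed floor and growing degree their copy budget is $\exp(n^{1/2+o(1)})$, against order $n^4$ collectively.

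**Keywords.** Multimode Gaussian states; factorial moments; minimax estimation; condensation; separable measurements.
**MSC 2020.** 62C20, 81P50, 82B10.

## 1 Introduction

A detector that does not resolve optical modes sees only the total photon number. Its correlation functions are the factorial moments
$$F_n=\langle{:}K^n{:}\rangle=\mathbb E(K)_{\underline n},\qquad K=\sum_{j=1}^m b_j^\dagger b_j .$$
For one centered Gaussian mode with occupation at least $a$, Schubr [16] showed that relative estimation of $F_n$, $n\ge2$, costs order $n^2(1+1/a)^2$ copies, both collectively and by heterodyne. We ask what happens when the same light may be spread over many modes. The covariance then has order $m^2$ unknown entries, and each mode may be far dimmer than the floor. Must the cost grow without bound?

It need not. For $n\ge2$ the collective resource scale is
$$x=\frac{n^2\gamma^2}{N},\qquad \gamma=1+\frac{\min(m,n)}{a}.\tag{1}$$
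Additional modes raise the order of the cost only until their number reaches the degree. At a fixed floor, this takes the budget from $n^2$ to $n^4$.

For growing degree we find the exact risk. The number $F_n/n!$ has the form of an $n$-particle partition function of an ideal Bose gas, with covariance eigenvalues as Boltzmann weights. Its sensitivity to the top eigenvalue is the number of particles condensed there, divided by that eigenvalue. Lowering the eigenvalue increases the sensitivity per particle, but lets the other modes absorb the condensate. The minimax constant is the best compromise between these effects.

The agreement between collective and single-copy budgets does not survive an unrestricted mode number. On a suitable ensemble, every separable measurement reduces to photon counting. Each fixed degree then has its own occupation exponent, and at a fixed floor the cost is superpolynomial in the degree.

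**Prior work and increment.** The closest work is [16], which proves the single-mode order and the exact single-mode limit when $a\to0$ and $n\to\infty$. Our observable is its orthogonal-copy average, which [16] attributes, with its Wick variance expansion, to [17]. The pairing of Cauchy–Schwarz with a degree comparison in Section 3 also follows [16]. Our additions are the dependence on $m$, its saturation, the exact constant and the separable budgets.

Gaussian moment formulas are standard [5]. Total counts are used to probe multimode squeezing [8], and their exact law determines the covariance spectrum [1]. Recent tomography rates and separations [6, 14] grow polynomially with $m$ and concern the whole state. Trace functionals of classical covariances are treated in [12], and additive estimation of high powers of a density matrix in [18].

Sticking of a saddle point at the top eigenvalue is the familiar transition of the spherical model and of rank-one spherical integrals [3, 10]. Coherent-state limit experiments come from quantum local asymptotic normality [11]. Our separable lower bounds adapt the one-sided likelihood method of [7] and the Haar ensembles with Chebyshev moment matching of [19]; see [13] for optimal single-copy estimation of fixed state moments.

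## 2 Model and principal results

Let $X=(q_1,p_1,\dots,q_m,p_m)$, with $b_j=(q_j+ip_j)/\sqrt2$ and $[X_i,X_j]=i\Omega_{ij}$. A centered Gaussian state is specified by the real symmetric matrix $\Gamma=\langle{:}XX^{\mathsf T}{:}\rangle$, subject only to
$$C=\langle XX^{\mathsf T}\rangle=\Gamma+P\ge0,\qquad P=(I+i\Omega)/2 .$$
Here $P$ is an orthogonal projection and $P+\overline P=I$. Squeezing gives $\Gamma$ negative eigenvalues.

Put $t=\langle K\rangle=\operatorname{tr}\Gamma/2$, $\tau_j=\operatorname{tr}\Gamma^j$ and $f_l=F_l/l!$, with $f_l=0$ for $l<0$. Wick's rule gives
$$f(z)=\sum_lf_lz^l=\det(I-z\Gamma)^{-1/2}=\exp\sum_{j\ge1}\frac{\tau_jz^j}{2j}.\tag{2}$$
Equivalently, $F_l=\mathbb EU^l$ for $U=\xi^{\mathsf T}\Gamma\xi/2$ and a standard normal vector $\xi$.

Let $R_Q(N,n,m,a)$ be the infimum of
$$\sup_{t\ge a}\ \mathbb E(Y/F_n-1)^2$$
over all measurements on $N$ copies with real decision $Y$. Define $\psi(y)=y/(1-y/m)$ for $y<m$, and
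$$\Lambda=\max_{0\le z<m/a}(1+z/2)\,\{n-\psi(az)\},\qquad \mathcal E=\frac{2\Lambda^2}{N}.\tag{3}$$
Maximizing over $w=1-az/m\in(0,1]$ gives the closed form in the abstract.

**Theorem 2.1 (Saturation in the mode number).** *There is a universal $c_0>0$ such that, for all $N,m\ge1$, $n\ge2$ and $a>0$,*
$$c_0\min(1,x)\le R_Q(N,n,m,a)\le1-e^{-288x}.$$

**Theorem 2.2 (Exact growing-degree risk).**
$$\lim_{n\to\infty}\ \sup_{N,m,a}\left|\frac{R_Q(N,n,m,a)}{1-e^{-\mathcal E}}-1\right|=0 .$$

Call a measurement *separable* if each effect, compressed to any product of finite-dimensional subspaces of the copies, is a sum of positive product operators. This includes every adaptive single-copy protocol. Let $R_S(N,n,a)$ be the supremum over $m$ of the minimax risk of separable measurements.

**Theorem 2.3 (Separable budgets with unrestricted mode number).**

1. *For fixed $n\ge2$ and $a\to0$, we have $R_S\to0$ if and only if $Na^n\to\infty$.*
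2. *Fix $a>0$ and let $n\to\infty$. If $\log N=o(\sqrt n\log n)$, then $R_S\to1$. There is $L_a<\infty$ such that $\log N\ge L_a\sqrt n(\log n)^{3/2}$ implies $R_S\to0$.*

*Both upper bounds use only the total photon count of each copy.*

We will use two properties of (3). The maximand is positive only when $az<\min(m,n)$, and $z=\min(m,n)/(3a)$ is admissible. Hence
$$n\gamma/12\le\Lambda\le n\gamma.\tag{4}$$
Also, inserting $(1-\epsilon)z$ in (3) and letting $\epsilon\downarrow0$ shows that
$$0\le az\le m,\quad az=o(n)\quad\Longrightarrow\quad n(1+z/2)\le(1+o(1))\Lambda.\tag{5}$$

Sections 3 and 4 prove the collective upper bounds, and Section 5 the lower bounds. Section 6 proves Theorem 2.3.

## 3 A variance bound for every mode number

### 3.1 Spectral pairing and degree comparison

Let $r=\mu_1\ge\dots\ge\mu_{2m}$ be the eigenvalues of $\Gamma$. Put
$$t_i=\frac{\mu_i+\mu_{2m+1-i}}2\quad(i\le m),\qquad \zeta=\frac1{\max(t/n,t_1,\dots,t_m)}.$$

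**Lemma 3.1.** *Suppose $t\ge a$. All $t_i$ and $\tau_j$ are nonnegative, $\mu_{2m}\ge-r/(1+2r)$, and*
$$\tau_2\le 2t+4t\min(t,r),\quad t\zeta\le\min(m,n),\quad r\zeta\le2+1/r,\quad(1+r)\zeta\le2\gamma.\tag{6}$$
*For $l\le n$ and $j\ge0$,*
$$\sum_{i\ge1}\tau_if_{l-i}\le2nf_l,\quad f_{l-1}\le\zeta f_l,\quad r^2f_{l-2}\le4f_l,\quad r^jf_{l-j}\le2n\max(1,r\zeta)f_l.\tag{7}$$

*Proof.* With $\Sigma=\Gamma+I/2$, the condition $C\ge0$ implies $\Sigma\ge\Omega\Sigma^{-1}\Omega^{\mathsf T}/4$. Eigenvalue monotonicity gives
$$(\mu_i+\tfrac12)(\mu_{2m+1-i}+\tfrac12)\ge\tfrac14 .$$
This yields $t_i\ge0$, the bound on $\mu_{2m}$, and
$$t_1\ge \frac{r^2}{1+2r},\qquad \mu_i^2+\mu_{2m+1-i}^2\le4t_i^2+2t_i .$$
Together with $\sum t_i=t$ and $1+r\le\frac32+2t_1$, these prove (6).

The binomial theorem gives $\mu_i^j+\mu_{2m+1-i}^j\ge2t_i^j$. Thus $\tau_j\ge0$, and by (2) each series $(1-t_iz)f(z)$ has nonnegative coefficients. This and the recurrence $2lf_l=\sum_i\tau_if_{l-i}$ prove the first two bounds in (7).

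The series $(1-r^2z^2)^{1/4}f(z)$ also has nonnegative coefficients. The coefficients $e_i$ of $(1-y)^{-1/4}$ satisfy $e_i\ge e_{i-1}/4$ and $1/(4i)\le e_i\le1$ for $i\ge1$. Convolution gives the third bound, and the fourth for even $j$. For odd $j$, use the second bound once more. □

### 3.2 The observable

For a real unit vector $v\in\mathbb R^N$, mix the copies into $X(v)=\sum_iv_iX^{(i)}$, with total photon number $K_v$. Let $T_n$ be the average of ${:}K_v^n{:}$ over the unit sphere. It is a direct sum of finite positive matrices on the total-number sectors, dominated by the $n$th power of the total number. Its spectral measurement therefore has all moments. Each $X(v)$ has the covariance of one copy, so $\mathbb ET_n=F_n$.

Define real symmetric tensors $D_{2k}$ by
$$\big\langle{:}(|X+y|^2/2)^n{:}\big\rangle=\sum_{k=0}^n\frac{D_{2k}[y^{\otimes2k}]}{(2k)!}.\tag{8}$$
The left side is $n![z^n]f(z)\exp\{zy^{\mathsf T}(I-z\Gamma)^{-1}y/2\}$. Therefore
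$$D_{2k}=(2k-1)!!\,n!\sum_{j_1,\dots,j_k\ge1}f_{n-j_1-\dots-j_k}\operatorname{Sym}\bigotimes_{i=1}^k\Gamma^{j_i-1}=(n)_{\underline k}\,\mathbb E\big[U^{n-k}\xi^{\otimes2k}\big].\tag{9}$$

For a tensor of order $l$, put $\|D\|_C^2=\langle D,C^{\otimes l}D\rangle$. This seminorm is multiplicative on tensor products, and symmetrization does not increase it.

A contraction between $X(v)$ and $X(v')$ equals $sC$, where $s=v^{\mathsf T}v'$. Sorting Wick pairings by their number of such contractions gives
$$\langle{:}K_v^n{:}\,{:}K_{v'}^n{:}\rangle=\sum_k\frac{s^{2k}}{(2k)!}\|D_{2k}\|_C^2 .$$
The sphere average of $s^{2k}$ is at most $(2k-1)!!/N^k$. Hence
$$\frac{\operatorname{Var}T_n}{F_n^2}\le\sum_{k=1}^n\frac{(2/N)^k}{k!}\,d_k^2,\qquad d_k=\frac{\|D_{2k}\|_C}{2^kF_n}.\tag{10}$$

### 3.3 Bounding the contractions

In the unitary coordinates $(\beta,\bar\beta)$ of $y$ corresponding to $(b,b^\dagger)$, the quadratic in (8) is $K+\beta\cdot b^\dagger+\bar\beta\cdot b+|\beta|^2$. Multinomial expansion gives
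$$D_{2k}=\sum_{u+v+2w=2k}\binom{2k}{u,v,2w}(n)_{\underline{u+v+w}}\operatorname{Sym}(M_{u,v,w}\otimes B_w).$$
Here $B_w=(2w-1)!!\operatorname{Sym}I^{\otimes w}$ is the sum over all pairings of $2w$ indices. With $l=n-u-v-w\ge0$, the tensor $M_{u,v,w}$ has entries
$$\langle b_{i_1}^\dagger\cdots b_{i_u}^\dagger\,{:}K^l{:}\,b_{j_1}\cdots b_{j_v}\rangle .$$
Since ${:}K^l{:}\ge0$, entrywise Cauchy–Schwarz bounds its squared Euclidean norm by $F_{l+u}F_{l+v}$.

The majorant $C\le rI+P$ gives weight $r$ to each $\beta$ index and $1+r$ to each $\bar\beta$ index. Also $(n)_{\underline{u+v+w}}^2\le n^{u+v}(n)_{\underline{u+w}}(n)_{\underline{v+w}}$. Consequently
$$2^kd_k\le\sum_{u+v+2w=2k}\binom{2k}{u,v,2w}(nr)^{u/2}\{n(1+r)\}^{v/2}\frac{\sqrt{f_{n-u-w}f_{n-v-w}}}{f_n}\,\|B_w\|_C.\tag{11}$$

The Euclidean norm of $B_w$ grows with $m$. Its $C$-seminorm does not, because $P\overline P=0$ gives
$$\|I\|_C^2=\operatorname{tr}C\overline C=\tau_1+\tau_2\le4t(1+r).$$
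In $\|B_w\|_C^2$, two pairings form cycles. A cycle through $2j$ indices contributes $\operatorname{tr}(C\overline C)^j\le\theta(1+r)^{2j}$, where $\theta=4t/(1+r)$. For a fixed first pairing, the sum of $\theta^{\#\text{cycles}}$ over the second is $\theta(\theta+2)\cdots(\theta+2w-2)$. Using $(2w-1)!!\le w^w$, $w\le n$ and (6), we get
$$\zeta^{2w}\|B_w\|_C^2\le\big[w\zeta^2\{4t(1+r)+2w(1+r)^2\}\big]^w\le(16wn\gamma^2)^w.\tag{12}$$

The ratio of coefficients in (11) is at most $\zeta^k$. Thus $2^kd_k\le(2\sqrt2+2)^{2k}(n\gamma)^k$, and
$$d_k\le(12n\gamma)^k.\tag{13}$$
If the relative variance of $T_n$ is at most $v$, the decision $T_n/(1+v)$ has risk at most $v/(1+v)$. By (10) and (13) we may take $v=e^{288x}-1$. This proves the upper bound in Theorem 2.1.

## 4 Condensation and the sharp constant

**Proposition 4.1.** *For fixed $k$ and $n\to\infty$, we have $d_k\le(1+o(1))\Lambda^k$, uniformly over $m$, $a$ and all states with $t\ge a$.*

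We prove this along an arbitrary sequence, passing to subsequences freely. Implicit constants and the positive constants $c$ may depend on $k$ and on the subsequence.

### 4.1 Reduction to a regular spectrum

Put $\eta=\min(\zeta,2/r,\sqrt{2n/\tau_2})$. By (7), $f_{l-2}\le\eta^2f_l$ for $l\le n$.

Suppose first that $r\to0$ and $t\eta=o(n)$. In (11), the terms with $w\ge1$ are $o((n\gamma)^k)$ by (12). So are those with $u\ge1$, because $r\to0$. The remaining term is at most $\{n(1+r)\eta\}^k$. Now (4), and (5) with $z=\eta$, prove the proposition.

Otherwise we may assume $r\ge c_1$ or $t\eta\ge c_1n$, for a fixed $c_1\in(0,1)$. In both cases
$$r\zeta=O(1),\qquad\tau_2\zeta^2=O(n).\tag{14}$$
The first case follows from (6), and the second from $\zeta\le n/t\le\eta/c_1$.

### 4.2 An exponential tilt

The function
$$h(y)=\frac{yf'(y)}{f(y)}=\frac12\sum_i\frac{\mu_iy}{1-\mu_iy}=ty+\frac12\sum_i\frac{\mu_i^2y^2}{1-\mu_iy}\tag{15}$$
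increases on $[0,1/r)$. Let $z$ be the largest number with $rz\le1-n^{-1/2}$ and $h(z)\le n-n^{4/5}$. Then $z\le\zeta$ and $\tau_2z^2\le2n$. Since $h(y)\le ty+\tau_2y^2$ for $ry\le1/2$, (14) also gives $z\ge c\zeta$.

We need three estimates. The first is
$$f(z)z^{-n}\le e^{o(n)}f_n.\tag{16}$$
The probability law $f_lz^l/f(z)$ has mean $h(z)$ and variance
$$h(z)+\frac12\sum_i\frac{\mu_i^2z^2}{(1-\mu_iz)^2}\le2n^{3/2}.$$
By Chebyshev's inequality, for large $n$ some $l$ within $n^{4/5}$ of $h(z)$ has $f_lz^l\ge f(z)/n$. In particular $l\le n$. If $h(z)=n-n^{4/5}$, then (7) gives $f_lz^l\le(\zeta/z)^{2n^{4/5}}f_nz^n$. Otherwise $rz=1-n^{-1/2}$, and (7) gives $f_lz^l\le O(n)(rz)^{-n}f_nz^n$. Both imply (16).

The second estimate controls negative values of $U$. For some $z'\in[z,2z]$,
$$z'^{-n}\,\mathbb Ee^{-z'U}\le e^{-cn}f_n.\tag{17}$$
If $tz\ge cn$, take $z'=z$. Nonnegativity of the odd $\tau_j$ gives $f(-z)\le e^{-2tz}f(z)$, and (16) applies.

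If $tz=o(n)$, then $t\eta=o(n)$, so we are in the case $r\ge c_1$. Take $z'=(1+c_1)z$. By Lemma 3.1, $\mu_iz'\ge-(1+c_1)/(1+2c_1)$ for all $i$. Hence
$$\log\mathbb Ee^{-z'U}\le O(\tau_2z^2)=O(tz)=o(n).$$
Since $f(z)\ge1$, (17) again follows from (16).

We repeatedly use $u^l\le l!\,y^{-l}e^{yu}$ for $u,y>0$. With (17), it gives $\mathbb E|U|^n=(1+o(1))F_n$.

The third estimate is that, for each fixed $\delta\in(0,1/2)$ and all large $n$,
$$f_{n-j}\le2\{(1+\delta)z\}^jf_n\qquad(j\ge0).\tag{18}$$
Put $J=\lceil\delta n/4\rceil$. For $j\ge J$, use $f_{n-j}\le f(z)z^{j-n}$ and (16). For $j<J$, note that $\mathbb Ee^{z|U|}\le2f(z)$, so that $\mathbb E|U|^{n-J}\le e^{o(n)}\{z/(n-J)\}^JF_n$. Hölder's inequality between the exponents $n-J$ and $n$ gives
$$F_{n-j}\le2\{e^{o(1)}z/(n-J)\}^jF_n .$$
Multiplying by $(n)_{\underline j}/n!$ proves (18).

### 4.3 Removing the bulk

Work in an eigenbasis of $\Gamma$, and let $I_\pm=\{i:\pm\mu_iz>1-\delta\}$. Spectral pairing and (15) give
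$$|I_-|\le|I_+|\le8\delta n .$$
Let $\Pi$ project onto $I_+\cup I_-$. Define
$$\alpha_j=\max(\|\Gamma^{j-1}\|_C,\|\Pi\Gamma^{j-1}\|_C),\qquad\beta_j=\|(I-\Pi)\Gamma^{j-1}\|_C .$$

The $C$-seminorm of a matrix is at most $1+r$ times its Frobenius norm. Hence $\zeta\alpha_1$, $\zeta\beta_1$ and $\zeta^2\alpha_2$ are $O(\gamma\sqrt n)$, by (12) and (14). Moreover, $\alpha_j\le(1+r)\tau_{j-1}$ for odd $j\ge3$, and $\alpha_j\le(1+r)r\tau_{j-2}$ for even $j\ge4$. Thus (7) and (14) give
$$\sum_j\alpha_jf_{l-j}\le O(n\gamma)f_l\qquad(l\le n).$$
For $j\ge2$ we have $\beta_j\le(1+r)\sqrt{\tau_2}\,\{(1-\delta)/z\}^{j-2}$. By (18),
$$\sum_j\beta_jf_{n-j}\le O_\delta(\gamma\sqrt n)f_n .$$

In the first formula of (9), insert $\Pi$ into one factor at a time. Sum first over the $k-1$ indices carrying an $\alpha$, and then over the index carrying $\beta$. This gives
$$\|D_{2k}-\Pi^{\otimes2k}D_{2k}\|_C=o((n\gamma)^k)F_n.$$
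For real $y$, $\|y^{\otimes2k}\|_C=(y^{\mathsf T}\Sigma y)^k$. The second formula of (9) now yields
$$d_k\le\frac{(n)_{\underline k}}{F_n}\,\mathbb E\big[|U|^{n-k}V^k\big]+o(\Lambda^k),\qquad V=\frac12\sum_{i\in I_+\cup I_-}(\mu_i+\tfrac12)\xi_i^2.\tag{19}$$

### 4.4 The size of the condensate

Put
$$U_0=\frac12\sum_{i\notin I_+}\mu_i\xi_i^2,\qquad h_0=\frac12\sum_{i\notin I_+}\frac{\mu_iz}{1-\mu_iz},$$
and consider the event
$$|zU-n|\le\delta n,\qquad zU_0\ge h_0-\delta n,\qquad\sum_{i\in I_-}\xi_i^2\le9\delta n.\tag{20}$$

We first show that its complement contributes $o(\Lambda^k)$ to (19). Under the law tilted by $e^{yU}$, with $y=z$ or $y=-z'$, the $\xi_i$ are independent normals with variances $(1-\mu_iy)^{-1}=O(\sqrt n)$. Every fixed moment of $zV/\gamma$ is then at most polynomial in $n$. It therefore suffices to gain a factor $e^{-cn}$ on each of three sets.

- On $U\le0$, this factor comes from (17).
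- On $U>0$ with $|zU-n|>\delta n$, we have $(zU)^{n-k}\le e^{-cn}(n-k)!\,e^{zU}$, and (16) applies.
- On the rest of the complement, use (16) and Cauchy–Schwarz under the tilt $z$. There $zU_0$ is a weighted chi-square sum with mean $h_0$. Its weights are at most $1/\delta$ in modulus, and their squares sum to $O_\delta(n)$. The variances on $I_-$ are at most one. By Bernstein's inequality, the last two conditions in (20) fail with probability at most $e^{-cn}$.

On $I_+$ we have $\mu_i+\frac12\le\mu_i(1+z/2)/(1-\delta)$. Since $1+z/2\le\gamma$, the event (20) gives
$$(1-\delta)zV\le(1+z/2)(n-h_0)+O(\delta n\gamma).\tag{21}$$
To bound $h_0$, replace the eigenvalues in $I_+$ by zero and apply Jensen's inequality to $y/(1-y)$ over all $2m$ eigenvalues:
$$h_0\ge\psi(tz-|I_+|/2)\ge\psi(az-4\delta n)\ge-4\delta n .$$

If $m=o(n)$, then $az\le m$ and (5) bounds the right side of (21) by $(1+O(\delta)+o(1))\Lambda$. If $m\ge cn$, put $\tilde z=\max(0,z-4\delta n/a)$. Then $h_0\ge\psi(a\tilde z)-4\delta n$ and $z-\tilde z=O(\delta\gamma)$, so (3) at $\tilde z$ gives the same bound.

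Thus $nV\le(1+O(\delta)+o(1))\Lambda U$ on (20). Insert this in (19), use $\mathbb E|U|^n\sim F_n$, and let $\delta\downarrow0$. This proves Proposition 4.1. □

For bounded $\mathcal E$, the bounds (4) and (13) dominate the series (10) after division by $\mathcal E$. Proposition 4.1 therefore bounds the relative variance by $(1+o(1))(e^{\mathcal E}-1)$, uniformly over states. Shrinking $T_n$ gives $R_Q\le(1+o(1))(1-e^{-\mathcal E})$. When $\mathcal E\to\infty$, the zero decision gives the same conclusion.

## 5 Condensed hard alternatives

### 5.1 A coherent-state decision problem

**Lemma 5.1.** *For $s,\epsilon>0$ there is a finite set $\mathcal A\subset\mathbb C$ with the following property. Every measurement of the coherent state $|\alpha\rangle$ estimates $e^{2s\Re\alpha}$ with maximum relative risk over $\mathcal A$ at least $1-e^{-s^2}-\epsilon$.*

*Proof.* Decisions may be taken nonnegative. Use the prior with density $e^{-|\alpha|^2/\nu}/(\pi\nu)$, and let $\omega_j$ be the prior mean of $e^{-2js\Re\alpha}|\alpha\rangle\langle\alpha|$. It is $e^{j^2s^2\nu}$ times a thermal state of occupation $\nu$ displaced by $-js\nu$.

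With $\lambda=\nu/(1+\nu)$, the photon-count generating function of a displaced thermal state gives
$$\|\omega_2^{-1/2}\omega_1\|_2^2=\exp\{-2s^2\nu+s^2\nu^2(\lambda^{-1}-\lambda)\}=e^{-\lambda s^2}.$$
For a POVM $M$ with bounded decisions, $(\int y\,dM)^2\le\int y^2\,dM$. Hilbert–Schmidt Cauchy–Schwarz therefore gives
$$\Big(\int y\operatorname{Tr}\omega_1\,dM\Big)^2\le e^{-\lambda s^2}\int y^2\operatorname{Tr}\omega_2\,dM .$$
Truncation extends this to all decisions. Every Bayes risk is thus at least $1-e^{-\lambda s^2}$. Letting $\nu\to\infty$, the minimax risk over $\mathbb C$ is at least $1-e^{-s^2}$.

Suppose no finite set works. Choose measurements violating the bound on increasing finite sets with dense union. POVMs on $[0,\infty]$ are weakly sequentially compact, so there is a limit point. Risk is lower semicontinuous in the measurement and in $\alpha$, being a supremum of truncated risks. The limit therefore has risk at most $1-e^{-s^2}-\epsilon$ everywhere, a contradiction. □

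### 5.2 One bright quadrature over a flat background

Let $n\to\infty$ with $\mathcal E$ bounded, and fix $\delta\in(0,1)$. Choose $z>0$ such that
$$y=\frac{az}m\le1-\delta,\qquad n_*=n-\psi(az)\ge\delta n,\qquad(1+z/2)n_*\ge(1-\delta)\Lambda .$$
By convexity of $\psi$, one may take $1-\delta$ times the maximizer in (3). If that maximizer is zero, any sufficiently small $z$ works. Put $r=1/z$ and
$$\Gamma_0=r\operatorname{diag}\big(1,\tfrac{1+y}2,y,\dots,y\big)\ge0 .$$
This state has occupation at least $a+3\delta r/4$.

Let its first two eigenvalues $\mu,\mu'$ vary by $o(r)$, with the others fixed. We claim that, uniformly,
$$\mu\,\partial_\mu\log F_n=n_*+o(n),\qquad\mu'\partial_{\mu'}\log F_n=o(n).\tag{22}$$
Let $Z_1,Z_2$ be independent negative binomials with shapes $1/2$, $m-1$ and ratios $\mu'/\mu$, $ry/\mu$. Then $\mathbb EZ_1=O(1)$, and $Z=Z_1+Z_2$ has mean $n-n_*+o(n)$ and variance $O(n)$. Put $g_j=4^{-j}\binom{2j}j$ for $j\ge0$ and $g_j=0$ otherwise. By (2), the two derivatives equal
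$$\frac{\mathbb E[(n-Z)g_{n-Z}]}{\mathbb Eg_{n-Z}},\qquad\frac{\mathbb E[Z_1g_{n-Z}]}{\mathbb Eg_{n-Z}}.$$
The denominator is at least $cn^{-1/2}$. Since $g_j\le1$ and $\Pr\{|Z-\mathbb EZ|>n^{9/10}\}=O(n^{-4/5})$, (22) follows.

Let $\phi$ purify this state and put $\sigma=r+1/2$. For bounded complex $\alpha$, let $\phi_\alpha$ be the normalization of
$$e^{wq_1^2}\phi,\qquad w=\frac{\alpha}{\sigma\sqrt{2N}} .$$
Its reduced state is centered Gaussian, and only the first mode changes. Multiplying the position kernel by $e^{wq^2+\bar wq'^2}$ shows that the first block of $\Sigma$ becomes
$$\begin{pmatrix}\sigma'&2\sigma'\Im w\\2\sigma'\Im w&\Sigma_{22}-\Re w+4\sigma'(\Im w)^2\end{pmatrix},\qquad\sigma'=\frac{\sigma}{1-4\sigma\Re w}.$$

Boundedness of $\mathcal E$ gives $\sigma/\sqrt N=O(r/n)$. All entries move by $O(\sigma/\sqrt N)$, so the floor is respected for large $n$. The spectral gap is at least $\delta r/2$, so the top eigenvalue moves by $2\sigma\sqrt{2/N}\,(\Re\alpha+o(1))$. Since $\sigma/r=1+z/2$, (22) gives
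$$\log\frac{F_n(\alpha)}{F_n(0)}=2s\,(\Re\alpha+o(1)),\qquad s=\sqrt{2/N}\,(1+z/2)n_*.\tag{23}$$
Here $(1-\delta)^2\mathcal E\le s^2\le\mathcal E$. For real $\alpha$ the block is diagonal, and (22) also gives $\partial_\alpha\log F_n=2s(1+o(1))$.

### 5.3 Completing the collective theorems

Suppose $\mathcal E$ has a positive finite limit, and pass to a subsequence on which $s$ converges. Before normalization, the $N$-copy inner products are
$$\{1-2\sigma(\bar w+w')\}^{-N/2}=\exp\big\{\sqrt{N/2}\,(\bar\alpha+\alpha')+(\bar\alpha+\alpha')^2/2+o(1)\big\}.$$
After normalization and a choice of phases, they converge to $\langle\alpha|\alpha'\rangle$.

The coherent states in Lemma 5.1 are linearly independent. Hence there are isometries of their span taking each $|\alpha\rangle$ to within $o(1)$ of $\phi_\alpha^{\otimes N}$. Clip $Y/F_n(0)$ to a compact interval containing all normalized targets, and pull the measurement back. Then (23) and Lemma 5.1 give $R_Q\ge1-e^{-s^2}-o(1)$.

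Suppose next that $\mathcal E\to0$. For real $|\alpha|\le M$, the family $\phi_\alpha^{\otimes N}$ has quantum Fisher information $4(\sigma'/\sigma)^2=4+o(1)$. This bounds the information of every measurement [4]. The van Trees inequality [9] bounds Bayes squared error below by the squared mean derivative of the target, divided by the sum of the model and prior informations. With the cosine-squared prior it gives
$$R_Q\ge\frac{4s^2(1-o(1))}{4+\pi^2/M^2}.$$

Let $M\to\infty$, and in both cases let $\delta\downarrow0$. If $\mathcal E\to\infty$, increase $N$ until $\mathcal E$ tends to an arbitrarily large constant; this cannot increase the risk. Together with Section 4, these cases prove Theorem 2.2.

For $n$ above a universal $n_0$, Theorem 2.2 and (4) give the lower bound in Theorem 2.1. For $2\le n\le n_0$, put all modes but one in the vacuum. By [16, Theorem 2.1],
$$R_Q(N,n,1,a)\ge c\min\{1,(1+1/a)^2n^2/N\}$$
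with universal $c>0$. This is at least $cn_0^{-2}\min(1,x)$, completing Theorem 2.1.

## 6 Separable measurements

### 6.1 Unknown modes leave only the counts

**Lemma 6.1.** *Fix $N$ and a product of $J$ thermal modes. Embed it by a Haar-random isometry $W:\mathbb C^J\to\mathbb C^m$, common to all copies, with vacuum on the complement. As $m\to\infty$, the outcome law of any separable measurement is within $o(1)$ in total variation of a randomization of the $N$ total counts. The error is uniform over measurements, and the randomization does not depend on the thermal occupations.*

*Proof.* The thermal product is a countable mixture of number states. By dominated convergence we may condition on the $i$th copy being a fixed unit vector $\chi_i\in\operatorname{Sym}^{k_i}\mathbb C^J$.

Let $G$ be an $m\times J$ matrix of independent complex normals with variance $1/m$, and take $W$ to be its polar factor. Then $\|G-W\|\to0$ in every $L^p$. Replacing $W$ by $G$ changes the averaged $N$-copy operator by $o(1)$ in trace norm.

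For a product vector $\bigotimes e_i$, each $Q_i(G)=\langle e_i,G^{\otimes k_i}\chi_i\rangle$ is a homogeneous holomorphic polynomial. For such polynomials, Bombieri's inequality [2], written in the Gaussian norm, states that
$$\mathbb E\prod_i|Q_i(G)|^2\ge\prod_i\mathbb E|Q_i(G)|^2 .$$
By Schur's lemma, the right side is $1+o(1)$ times the expectation of the same product effect in the maximally mixed state on $\bigotimes_i\operatorname{Sym}^{k_i}\mathbb C^m$. The factor does not depend on the $e_i$.

Summing over product effects, every event has probability at least its maximally mixed probability minus $o(1)$. This bounds total variation. The maximally mixed state depends only on the counts $k_i$. □

### 6.2 Chebyshev spectra

For $J\ge2$ and $\nu=a/J$, take thermal occupations
$$\nu\Big(1+\cos\frac{2\pi j+\varphi}J\Big),\qquad0\le j<J .$$
They sum to $a$. With $\mathsf T_J$ the Chebyshev polynomial, the generating function (2) satisfies
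$$1/f^\varphi(z)=2(\nu z/2)^J\{\mathsf T_J((\nu z)^{-1}-1)-\cos\varphi\}.$$
Hence
$$f^\varphi-f^\pi=2(1+\cos\varphi)(\nu z/2)^Jf^\varphi f^\pi.\tag{24}$$

The count law has generating function $f(u-1)$. Taking $\ell^1$ norms of coefficients in $u$ bounds the one-copy total variation by $(1+\cos\varphi)\nu^J$. The target does not depend on the embedding. Lemma 6.1 and the two-point bound [16, (19)] therefore give
$$R_S\ge\left(\frac{f_n^\varphi-f_n^\pi}{f_n^\varphi+f_n^\pi}\right)^2\{1-N(1+\cos\varphi)\nu^J\}.\tag{25}$$

For fixed $n$, take $J=n$ and $1+\cos\varphi=\min\{1,(2N\nu^n)^{-1}\}$. By (24), the two coefficients differ by $2(1+\cos\varphi)(\nu/2)^n$, and each is at most $a^n$. Thus $R_S\ge c_n\min\{1,(Na^n)^{-2}\}$. This proves necessity in part 1.

For growing $n$, take $\varphi=0$ and $J$ even. Normalizing the geometric factors with the standard sine products gives
$$\frac{f_n^0}{(2\nu)^n}=\frac{4^{J-1}}{J^2}\Pr\{Z\le n\},\qquad\frac{f_n^\pi}{(2\nu)^n}=4^{J-1}\Pr\{Z_1+Z_2=n\}.$$
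Each variable is a sum of independent geometrics. The variables $Z_1,Z_2$ are independent and identically distributed, because the occupations at $\varphi=\pi$ occur in pairs. The means are
$$\mathbb EZ=\sum_{j=1}^{J-1}\cot^2\frac{\pi j}J\le J^2,\qquad2\,\mathbb EZ_1=\sum_{j=0}^{J-1}\cot^2\frac{(2j+1)\pi}{2J}\le J^2 .$$
No atom of $Z_1$ exceeds $\sin^2(\pi/2J)$. If $Z_1+Z_2=n$, one of them is at least $n/2$, so Markov's inequality gives $\Pr\{Z_1+Z_2=n\}\le\pi^2/(2n)$. Thus $f_n^\pi/f_n^0\to0$ whenever $J=o(\sqrt n)$.

If $a$ is fixed and $\log N=o(\sqrt n\log n)$, such a $J$ can be chosen with $N(a/J)^J\to0$. Then (25) gives $R_S\to1$.

### 6.3 Upper bounds from counting

We use the identity
$$\mathbb E(K)_{\underline l}^2=\sum_k\binom lk^2k!\,F_{2l-k}.\tag{26}$$

For fixed $n\ge2$, put $M=t+\sqrt{\tau_2}$, so that $t\le M\le O(1+t)$ by (6). Equation (2) gives $F_l=O_l(M^l)$ and $F_n\ge c_ntM^{n-1}$. After division by $F_n^2$, each term of (26) with $l=n$ is
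$$O_n(M^{2-k}/t^2)=O_n((1+1/a)^n).$$
The sample mean of $(K)_{\underline n}$ completes part 1.

Now fix $a$, let constants depend on it, and put $J=\lceil4\sqrt{n\log n}\rceil+2$. By (6) there is a constant $L$ with $\tau_j\le(Lt)^j$, and hence $f_l\le(Lt)^l$.

We claim that any two states above the floor, with any mode numbers, satisfy
$$|\tau_j-\tau_j'|\le n^{-3J}t^j\quad(j\le J)\qquad\Longrightarrow\qquad F_n'/F_n=1+o(1).\tag{27}$$
Let $\theta=\max(r,t/n,r',t'/n)$. The hypothesis gives $|\tau_j-\tau_j'|\le n^{-2J}\theta^j$ for $j\le J$.

For larger $j$, recall that $y^l=\mathbb E\,\mathsf T_{|S_l|}(y)$, where $S_l$ is a simple random walk [15]. For $l\le n$, dropping $|S_l|>J-2$ costs at most $2n^{-8}$ on $[-1,1]$, by Hoeffding's inequality. The remaining polynomial has coefficient $\ell^1$ norm at most $3^J$. Apply this to $(\mu_i/\theta)^{j-2}$ and sum with weights $\mu_i^2$. Since $\tau_2+\tau_2'=O(n^2\theta^2)$,
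$$|\tau_j-\tau_j'|=O(n^{-6})\,\theta^j\qquad(j\le n).$$
This bound is symmetric in the two states, so we may assume $\theta=\max(r,t/n)$. Then (7) gives $\theta^jf_{l-j}=O(n^2)f_l$ for $l\le n$. The series $\Delta=\sum_{j\le n}|\tau_j-\tau_j'|z^j/(2j)$ therefore satisfies $[z^l]f\Delta\le O(n^{-3})f_l$ for $l\le n$. Iterating,
$$|f_n'-f_n|\le[z^n]f\,(e^\Delta-1)=O(n^{-3})f_n,$$
which proves (27).

To estimate the $\tau_j$, expand $\tau_j=2j[z^j]\log f$ into at most $2^j$ products of coefficients $f_l$. Replacing each factor by $\binom Kl$ on a fresh copy gives an unbiased estimate. By (26), its variance is at most $n^{O(J)}t^{2j}$ for $j\le J$. Averaging over $n^{O(J)}$ copies gives, with probability at least $1-1/n$,
$$|\hat\tau_j-\tau_j|\le\tfrac14n^{-3J}t^j\qquad(j\le J).$$

Let $Y_0$ be the infimum of $F_n$ over all states above the floor that satisfy these inequalities, or zero if there are none. On the stated event, (27) gives $Y_0/F_n=1+o(1)$.

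It remains to control overshoot. We always have $0\le Y_0\le n!(L\hat\tau_1)^n$, while $F_n\ge t^n$, $\hat\tau_1\ge0$ and $\mathbb E\hat\tau_1=2t$. Thus $\Pr\{Y_0/F_n>(2Lnu)^n\}\le1/u$. Let $Y$ be the median of $2n^2+1$ independent repetitions. It fails to be $(1+o(1))F_n$ with probability at most $(4/n)^{n^2}$, and
$$\Pr\{Y/F_n>(2Lnu)^n\}\le(4/u)^{n^2}.$$
Using the first bound for $u\le n$ and integrating the second over $u>n$ gives $\mathbb E(Y/F_n-1)^2\to0$, uniformly over states and mode numbers. The number of copies is $\exp\{O(\sqrt n(\log n)^{3/2})\}$. This completes Theorem 2.3.

## 7 Interpretation

At growing degree, a prescribed collective risk $\epsilon\in(0,1)$ is reached at $N\sim2\Lambda^2/|\log(1-\epsilon)|$ copies. Three regimes have simple forms.

| regime | asymptotic value of $2\Lambda^2$ |
|---|---|
| $m=o(n)$ | $n^2(m+2a)^2/(2a^2)$ |
| $m/n\to\infty$, $a\le n/2$ | $(n+2a)^4/(32a^2)$ |
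| $a\ge n/2$, any $m$ | $2n^2$ |

The first row contains the limit of [16] at $m=1$ and $a\to0$. In that row, nearly all $n$ particles of the moment expansion occupy one quadrature. In the second row, the maximizer of (3) condenses only the fraction $1/2+a/n$. This fraction reaches one at $a=n/2$, and beyond that point both the floor and the mode number disappear from the limiting risk.

In one mode, heterodyne has the collective copy-budget order at every degree $n\ge2$. With unrestricted modes and a vanishing floor, separable measurements share the collective consistency threshold at degree two and at no higher fixed degree.

All results assume a centered state. We have not determined the separable risk at a given finite $m$, and the two bounds on $\log N$ in part 2 of Theorem 2.3 differ by a factor of order $\sqrt{\log n}$.
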